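# Time and sample complexity of nonparametric instrumental quantile regression: matching bounds under norm equivalence and Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much computation is needed to estimate the structural function in nonparametric instrumental quantile regression, a model for which Kato (2013) suggested quasi-Bayesian methods as a way around nonconvex optimization. We assume that the function has Hölder smoothness $s>1/2$ and that the density is $\beta$-Hölder in the outcome. We also assume that the conditional moment is well approximated by wavelet instruments, and that its norm is equivalent, on the whole Hölder ball, to a negative Sobolev distance of order $r$. We construct an algorithm that attains $L_2$ accuracy $\varepsilon$ from $O(\varepsilon^{-(2s+2r+1)/s})$ observations. It runs in polynomial time if $r\le\beta s$, and otherwise in time $\exp\{O(\varepsilon^{-\vartheta/s})\}$, where $\vartheta=\min\{1,2(r-\beta s)\}$. When the constant defining the model is large enough, the sample size is of optimal order. Under the randomized Gap Exponential Time Hypothesis, so is the logarithm of the running time for $r>\beta s$. In that case the best uniform rate attainable in polynomial time is exactly $(\log n)^{-s/\vartheta}$, although a quasi-posterior contracts at the polynomial minimax rate.

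## 1. Introduction

### 1.1. Overview

Let $Y$ be an outcome, $X\in[0,1]$ an endogenous regressor and $W\in[0,1]$ an instrument. For a fixed $\tau\in(0,1)$, the nonparametric instrumental quantile regression model is
$$\mathbb P\{Y\le g_0(X)\mid W\}=\tau. \tag{1}$$

For the corresponding mean regression model, Kato [15] showed that sieve quasi-posteriors contract at the minimax rate $n^{-s/(2s+2r+1)}$. Here $s$ is the smoothness of $g_0$ and $r$ is the degree of ill-posedness. His Section 6.2 proposes an extension to (1) for a computational reason: the minimum distance criterion is nonconvex, and a quasi-posterior does not require its minimization.

We determine how far this proposal, or any other method, can go. We work under Assumptions 1–4 below, the main one being a global two-sided norm equivalence. The contraction rate does extend to (1). Its computational cost depends on a third index, the smoothness $\beta$ of the density in the outcome:

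| Range | Time to reach accuracy $\varepsilon$ | Best uniform rate in polynomial time |
|---|---|---|
| $r\le\beta s$ | polynomial in $1/\varepsilon$ | $n^{-s/(2s+2r+1)}$ |
| $\beta s<r<\beta s+\frac12$ | $\exp\{\Theta(\varepsilon^{-2(r-\beta s)/s})\}$ | $(\log n)^{-s/\{2(r-\beta s)\}}$ |
| $r\ge\beta s+\frac12$ | $\exp\{\Theta(\varepsilon^{-1/s})\}$ | $(\log n)^{-s}$ |

The upper bounds are unconditional. The lower bounds require a sufficiently large constant in the assumptions, and those on time also require the randomized Gap Exponential Time Hypothesis (Gap-ETH).

The optimal time and the optimal sample size are attained together. Thus, for $r>\beta s$, the accuracy available from $n$ observations and $T$ steps is of order
$$n^{-s/(2s+2r+1)}+(\log T)^{-s/\vartheta},\qquad \vartheta=\min\{1,2(r-\beta s)\},$$
in the sense made precise by Theorems 1 and 2. In the last row of the table, exhaustive search is optimal, and a polynomial-time estimator can only attain the rate of a *severely* ill-posed problem. In the middle row, exhaustive search is wasteful, and a different algorithm is needed to meet the lower bound.

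### 1.2. Literature review and contributions

Convergence rates for (1) were obtained by Horowitz and Lee [14] and Chen and Pouzo [8]. Kankanala [13] developed contraction and Bernstein–von Mises theory for quasi-posteriors in nonlinear conditional moment models, including (1). These results do not bound running time.

The closest computational result is due to Zhu [27], who proved that minimizing the GMM criterion of linear instrumental quantile regression is NP-hard. That theorem concerns one criterion on worst-case data sets. Ours concerns all estimators, on i.i.d. data from an identified model, and it determines the exponent.

Belloni and Chernozhukov [5] proved polynomial mixing bounds for approximately Gaussian quasi-posteriors. Nickl and Wang [18] and Wang [25] obtained polynomial-time guarantees in certain PDE inverse problems. Bandeira et al. [4] gave examples in which local Markov chains fail from a cold start. Our lower bound does not restrict the algorithm. Zhang, Wainwright and Jordan [26] had earlier derived a statistical lower bound from a worst-case complexity assumption, in sparse regression.

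The lower bound uses constraint systems whose residual controls the distance to the solution. Such *stable* systems were studied by Friggstad, Khodamoradi and Salavatipour [12] and Paradise [20]. Their reductions have polynomial size, whereas the exact exponent requires linear size. We obtain this by combining isolation [24], sparse hashing (cf. [2, 6]) and expander codes [21].

The upper bound lifts (1) to a linear instrumental variables problem in two variables. It then searches the few directions that the linear problem leaves undetermined. Searching a low-dimensional spectral subspace is an idea from approximation algorithms; see [3].

### 1.3. Organization and notation

Section 2 explains the exponent informally. Section 3 states the results, Section 4 constructs the hard distributions, and Section 5 contains the proofs. Section 6 discusses limitations.

We write $\|\cdot\|$ for the $L_2[0,1]$ norm, $\|\cdot\|_p$ for the $L_p$ norm and $\mathbb E_n$ for a sample average. The symbol $|\cdot|$ denotes Euclidean norm or Lebesgue measure, and $\mathrm{wt}$ denotes Hamming weight. Constants $C,c$, including those implicit in $\asymp$, depend only on the fixed parameters of the model and the basis unless stated otherwise.

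## 2. The exponent: informal discussion

Suppose that $g_0$ is known to accuracy $\delta=k^{-s}$. To halve the error, we must determine about $k$ wavelet coefficients from a signal of size $\rho=k^{-s-r}$ in the moment equation.

When $r>\beta s$, the nonlinear part of that equation turns out to have size at most $\delta^{1+\beta}$. It is an integral over $x$. If $N$ equal regions of $x$ contribute in mutually orthogonal directions, its norm is of order at most $\delta^{1+\beta}/\sqrt N$. It can therefore compete with the signal in at most
$$N\asymp(\delta^{1+\beta}/\rho)^2=k^{2(r-\beta s)}$$
directions, and only about $k$ directions matter in any case.

This suggests a problem with $k^\vartheta$ nonlinear degrees of freedom. The lower bound stores one Boolean variable in each. The upper bound locates them from the data and handles the remaining directions by least squares.

## 3. Main results

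### 3.1. Basic assumptions

Fix rational numbers $\tau\in(0,1)$, $s>1/2$, $r>1/2$ and $\beta>0$. As in [15], let $\{\phi_l\}$ be a Cohen–Daubechies–Vial wavelet basis [9], with regularity greater than $\max(s,1)$.

For dyadic $q$ at least as large as the coarsest dimension $q_0$, let $V_q$ be the span of $\phi^q=(\phi_1,\dots,\phi_q)^T$, and let $P_q$ be the projection onto it. We call $\{\phi_l:q<l\le2q\}$ *level $q$*. We use the standard facts that $1\in V_{q_0}$ and
$$\sup_x\sum_{l\le 2q}|\phi_l(x)|\le C\sqrt q,\qquad \|h'\|\le Cq\|h\|\quad(h\in V_q). \tag{2}$$
Except for a bounded number of functions at each end of a level, $\phi_{q+i}(x)=\sqrt q\,\psi(qx-i)$ for a compactly supported wavelet $\psi$. The refinement equations allow $\phi_l$ to be evaluated to accuracy $\epsilon$ in time polynomial in $l/\epsilon$.

Define
$$\mathcal G=\{g:|\langle g,\phi_l\rangle|\le l^{-s-1/2}\text{ for all }l\},\qquad \|h\|_{-r}^2=\sum_l l^{-2r}\langle h,\phi_l\rangle^2 .$$
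The set $\mathcal G$ is a Hölder–Zygmund ball, and $\|g-P_qg\|_{-r}\le q^{-s-r}$ for $g\in\mathcal G$. Fix an integer $D\ge2+2\sup_{g\in\mathcal G}\|g\|_\infty$.

Let $f(y,x,w)$ be the joint density and put
$$m_g(w)=\iint\big(1\{y\le g(x)\}-\tau\big)f(y,x,w)\,dy\,dx,\qquad (Kh)(w)=\int f(g_0(x),x,w)h(x)\,dx .$$
Model (1) says that $m_{g_0}=0$, and $K$ is the derivative of $g\mapsto m_g$ at $g_0$. Let $C_1>1$ be a constant.

**Assumption 1.** We have $C_1^{-1}\le f_{X,W}\le C_1$. The derivatives of $y\mapsto f(y,x,w)$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $C_1$. The last of them is Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $C_1$.

**Assumption 2.** We have $m_{g_0}=0$ and $g_0\in\frac12\mathcal G$.

**Assumption 3.** For every $g\in\mathcal G$,
$$C_1^{-1}\|g-g_0\|_{-r}\le\|m_g\|\le C_1\|g-g_0\|_{-r}.$$

**Assumption 4.** For every dyadic $q\ge q_0$ and $g\in\mathcal G$,
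$$\|(I-P_q)m_g\|\le C_1q^{-s-r},\qquad \|(I-P_q)K\|_{\rm op}\le C_1q^{-r}.$$

Let $\mathcal F$ be the class of distributions satisfying these assumptions. Differentiating in Assumption 3 along finite wavelet sums, and using their density in $L_2$, gives
$$C_1^{-1}\|h\|_{-r}\le\|Kh\|\le C_1\|h\|_{-r}\qquad(h\in L_2). \tag{3}$$
Thus Assumption 3 combines mild ill-posedness with a global form of the equivalence $\|m_g\|\asymp\|K(g-g_0)\|$ used locally in [1, 7]. Since $K$ is Hilbert–Schmidt, (3) forces $r>1/2$. Assumption 4 controls the approximation error of the instruments.

An *algorithm* is a randomized Turing machine that receives $\varepsilon=2^{-j}$, may query binary digits of i.i.d. observations, and outputs finitely many rational wavelet coefficients of a function $\hat g$. We call it *accurate* if, for all sufficiently small such $\varepsilon$,
$$\inf_{F\in\mathcal F}\mathbb P_F(\|\hat g-g_0\|\le\varepsilon)\ge2/3 .$$

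We use the following hypothesis [10, 16]. The bounded-occurrence form stated here is equivalent to the usual one by the degree reduction of [19].

**Gap-ETH.** There are $\gamma_0,\epsilon_0>0$ and $D_0$ with the following property. Consider 3-CNF formulas on $\nu$ variables, each occurring in at most $D_0$ clauses. No bounded-error randomized algorithm with running time $O(2^{\gamma_0\nu})$ distinguishes satisfiable formulas from those in which every assignment violates more than $\epsilon_0\nu$ clauses.

### 3.2. General theorems

**Theorem 1 (Lower bounds).** *For all sufficiently large $C_1$, there is $c>0$ such that the following hold.*

*(i) No accurate algorithm uses at most $c\,\varepsilon^{-(2s+2r+1)/s}$ observations.*

*(ii) Suppose that $r>\beta s$ and that Gap-ETH holds. Then no accurate algorithm runs in time $\exp(c\,\varepsilon^{-\vartheta/s})$, where $\vartheta=\min\{1,2(r-\beta s)\}$.*

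*Both statements remain true on a subclass of $\mathcal F$ in which $K$ and the distribution of $(X,W)$ are fixed and known.*

*Proof.* See Section 5.2. ∎

**Theorem 2 (Upper bound).** *For every $C_1$, there is an accurate algorithm using at most $C\varepsilon^{-(2s+2r+1)/s}$ observations. Its running time is at most $\exp(C\varepsilon^{-\vartheta/s})$ if $r>\beta s$, and is polynomial in $1/\varepsilon$ if $r\le\beta s$.*

*Proof.* See Section 5.3. ∎

The algorithm may depend on $\tau,s,r,\beta,C_1$, but it does not know $K$.

### 3.3. Quasi-posteriors

Put
$$\hat v_g=\mathbb E_n\big[\phi^q(W_i)(1\{Y_i\le g(X_i)\}-\tau)\big],\qquad \hat m_g=\hat v_g^T\phi^q,\qquad \hat\Phi=\mathbb E_n[\phi^q(W_i)\phi^q(W_i)^T].$$
With the quantile residual, Kato's quasi-likelihood is $\exp(-\frac n2\hat v_g^T\hat\Phi^{-1}\hat v_g)$. Write $\Pi_n(\cdot\mid\mathcal D_n)$ for the quasi-posterior under a prior $\Pi_n$.

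**Proposition 1.** *Let $q\asymp n^{1/(2s+2r+1)}$, and let $\Pi_n$ be uniform on $\mathcal G\cap V_q$. For some constant $M$,*
$$\sup_{F\in\mathcal F}\mathbb E_F\,\Pi_n\big(\|g-g_0\|>Mn^{-s/(2s+2r+1)}\mid\mathcal D_n\big)\to0 .$$

*Proof.* See Section 5.4. ∎

**Corollary 1.** *Suppose that Gap-ETH holds, $r>\beta s$, and $C_1$ is sufficiently large.*

*(i) Some estimator computable in time polynomial in $n$ has error $O((\log n)^{-s/\vartheta})$ with probability at least $2/3$, uniformly over $\mathcal F$. No such estimator has error $o((\log n)^{-s/\vartheta})$ in this sense.*

*(ii) Suppose that a quasi-posterior, with any prior and temperature, contracts uniformly as in Proposition 1 at a rate $n^{-a}$, $a>0$. For some $c'>0$, it cannot be sampled in time $\exp(c'n^{a\vartheta/s})$ for all large $n$. This holds even if the output need only be within $n^{-a}$ of an exact draw, under some coupling, with probability $3/4$ for every $F\in\mathcal F$.*

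*Proof.* For (i), apply Theorem 2 with $\varepsilon\asymp(\log n)^{-s/\vartheta}$. An estimator with a faster rate, run with $\log n$ a small multiple of $\varepsilon^{-\vartheta/s}$, would contradict Theorem 1(ii). For (ii), run the sampler with $n$ a large multiple of $\varepsilon^{-1/a}$ and use its output as $\hat g$. ∎

## 4. Hard distributions: examples

### 4.1. Stable systems

Let $\Lambda$ be a positive integer. A *$\Lambda$-stable system of size $N$* consists of $A\in\mathbb Z^{\Lambda N\times N}$ and $b\in\mathbb Z^{\Lambda N}$ such that the absolute row and column sums of $A$ are at most $\Lambda$, and some $z^*\in\{0,1\}^N$ satisfies
$$Az^*=b,\qquad |z-z^*|\le\Lambda|Az-b|\quad\text{for all }z\in\{0,1\}^N. \tag{4}$$
In particular, $\|A\|_{\rm op}\le\Lambda$ and $|b_i|\le\Lambda$.

**Proposition 2.** *Under Gap-ETH, there are $\Lambda$ and $\gamma>0$ such that no randomized algorithm with running time $2^{\gamma N}$ finds $z^*$, with probability at least $1/2$, for all $\Lambda$-stable systems whose size $N$ is a sufficiently large power of $4$.*

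*Proof.* See Section 5.2. ∎

### 4.2. The embedding

**The operator.** Let $R=\frac12\mathbf 1\mathbf 1^T-I_4$. This matrix is orthogonal, has entries $\pm\frac12$, and fixes $\mathbf 1$. Let $O_q$ map level $q$ isometrically onto the first half of level $2q$, and vanish on the other basis functions. We take its matrix to be $R^{\otimes j}$ if $q=4^j$ and $I_2\otimes R^{\otimes j}$ if $q=2\cdot4^j$. By (2), its kernel is bounded by $C\sqrt q$.

With $P_{\rm c}$ the projection onto constants, set
$$K_0=P_{\rm c}+\eta_0\Big(P_{q_0}-P_{\rm c}+\sum_{q\ge q_0\text{ dyadic}}q^{-r}O_q\Big).$$
Since $r>1/2$, we can choose $\eta_0>0$ so that the kernel $\kappa(x,w)$ of $K_0$ lies in $[\frac12,\frac32]$. Both marginals of $\kappa$ equal one, and
$$\|K_0h\|\asymp\|h\|_{-r},\qquad \|(I-P_q)K_0\|_{\rm op}\le Cq^{-r},\qquad \sup_{g\in\mathcal G}\|(I-P_q)K_0g\|\le Cq^{-s-r}. \tag{5}$$

**The bits.** Fix a power of $4$, denoted $L$, such that $\psi$ is supported in $(-L/2,L/2)$ and $L/2$ exceeds the number of boundary wavelets. Let $\psi_*$ be a value of $\psi$ of largest modulus. Let $I_*$ be a dyadic interval on which $\psi/\psi_*\in[0.95,1]$.

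Let $k,N$ be powers of $4$ with $LN\le k$. For $j\le N$, let $\mathcal I_j$ consist of the integers $i\equiv L/2\pmod L$ in $((j-1)k/N,jk/N]$. Define
$$e_j(x)=\sum_{i\in\mathcal I_j}\frac{\psi(kx-i)}{\psi_*},\qquad E_j=\bigcup_{i\in\mathcal I_j}\frac{I_*+i}{k}.$$
The $e_j$ have disjoint supports, $e_j\in[0.95,1]$ on $E_j$, and $|E_j|\asymp\|e_j\|^2\asymp1/N$. Put
$$\delta=c_0k^{-s},\qquad \lambda=k^{-s-r}N^{-1/2},\qquad g_u=\delta\sum_ju_je_j\quad(u\in[0,1]^N).$$
For small $c_0\le 1$, we have $g_u\in\frac12\mathcal G$. Also, $\|g_u-g_{u'}\|_{-r}\asymp\lambda|u-u'|$.

The coefficient vector of $e_j$ is $k^{-1/2}\psi_*^{-1}$ times a tensor product of a coordinate vector in $\mathbb R^N$, the all-ones vector in $\mathbb R^{k/(NL)}$, and a coordinate vector in $\mathbb R^L$. Since $R\mathbf 1=\mathbf 1$, the coefficients of $O_ke_j$ are at most $C(kN)^{-1/2}$ in modulus. Hence
$$\|\delta K_0e_j\|_\infty\le C\lambda. \tag{6}$$

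Let $\xi_1,\dots,\xi_k$ be the functions whose coefficients in the *second* half of level $2k$ are the columns of the matrix of $O_k$. They are orthonormal, uniformly bounded, and orthogonal to the range of $K_0$.

**The density.** The following auxiliary functions are fixed, compactly supported, rational piecewise polynomials with $\lceil\beta\rceil+1$ continuous derivatives.

- $S_1,S_2$ take values in $[0,1]$ and are supported in $[0,2]$.
- $S_1=0$ on $[-0.1,0.3]$ and $S_1=1$ on $[0.6,1.1]$.
- $S_2=0$ on $[-0.05,0.05]\cup[0.9,1.1]$ and $S_2=1$ on $[0.1,0.85]$.
- $\varrho_0$ is a symmetric density, constant and positive on $[-D,D]$.
- $\varrho_-$ and $\varrho_+$ are densities supported below $-D$ and above $D$, respectively.

The function $S_1$ reads a bit, and $S_2$ detects fractional values. Put $\pi_0=\tau(1-\tau)$, $\pi_-=\tau-\pi_0/2$, $\pi_+=1-\tau-\pi_0/2$ and $a_0=\pi_0\varrho_0(0)$. Consider
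$$f(y,x,w)=\pi_0\varrho_0(y)\kappa(x,w)+\pi_-\varrho_-(y)+\pi_+\varrho_+(y)+a_0\big\{\partial_y\Psi(y,x,w)+\zeta(w)(\varrho_+-\varrho_-)(y)\big\}, \tag{7}$$
where $\Psi$ vanishes for $y\notin[0,2]$. Direct integration gives $f_{X,W}=\pi_0\kappa+1-\pi_0$ and
$$m_g=a_0\Big\{K_0g+\int\Psi(g(x),x,\cdot)\,dx-\zeta\Big\}\qquad(g\in\mathcal G). \tag{8}$$

Given a stable system, we choose
$$\zeta=\lambda\sum_ib_i\xi_i,\qquad \Psi(y,x,\cdot)=\sum_{j=1}^N\frac{1_{E_j}(x)}{|E_j|}\Big\{S_1\Big(\frac y\delta\Big)\Big(\lambda\sum_iA_{ij}\xi_i-\delta K_0e_j\Big)+S_2\Big(\frac y\delta\Big)\lambda\xi_{\Lambda N+j}\Big\}. \tag{9}$$

**Proposition 3.** *Let $(A,b)$ be $\Lambda$-stable, with $(L+\Lambda+1)N\le k$ and $N\le k^{2(r-\beta s)}$. If $k$ and $C_1$ exceed constants depending only on $\Lambda,\tau,s,r,\beta$ and the basis, then (7) and (9) define a member of $\mathcal F$ with $g_0=g_{z^*}$ and $K=a_0K_0$.*

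*Proof.* See Section 5.2. ∎

The density is specified by $(A,b)$ alone, so it can be simulated without knowing $z^*$.

## 5. Proofs

### 5.1. Technical lemmas

Throughout, $p=2+2r/s$.

**Lemma 1.** *If $h\in2\mathcal G$, then $\|h\|_p^p\le C\|h\|_{-r}^2$. In particular, $\|h\|\le C\|h\|_{-r}^{s/(s+r)}$.*

*Proof.* Let $h_q$ be the component of $h$ at level $q$, counting $V_{q_0}$ as level $q_0/2$. Put $G=(\sum_qq^{-2r}h_q^2)^{1/2}$, so that $\|G\|\le C\|h\|_{-r}$. By (2), pointwise,
$$|h|\le\sum_q\min(Cq^{-s},q^rG)\le CG^{s/(s+r)}.$$
Raise this to the power $p$ and integrate. ∎

**Lemma 2.** *Let $F\in\mathcal F$ and $\beta\le r/s$. For almost every $(x,w)$ and all $y$,*
$$|f(y,x,w)-f(g_0(x),x,w)|\le C|y-g_0(x)|^\beta.$$

*Proof.* Put $f_j(x,w)=\partial_y^jf(g_0(x),x,w)$. By Taylor's theorem, it suffices to show that $f_j=0$ almost everywhere for integers $1\le j<\beta$.

For $h\in\frac12\mathcal G$ and $|t|\le1$,
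$$m_{g_0+th}=\sum_{0\le j<\beta}\frac{t^{j+1}}{(j+1)!}\int f_j(x,\cdot)h(x)^{j+1}dx+O(\|h\|_\infty^{1+\beta}).$$
The coefficients of a polynomial of fixed degree are bounded by a constant times its supremum on $[-1,1]$. Assumption 3 therefore gives
$$\Big\|\int f_j(x,\cdot)h(x)^{j+1}dx\Big\|\le C\big(\|h\|_{-r}+\|h\|_\infty^{1+\beta}\big). \tag{10}$$

Fix $1\le j<\beta$. Finite wavelet sums are dense in $L_{j+1}(\mathbb R)$ [17], so there is such a sum $\tilde\psi$ with $\int\tilde\psi^{j+1}\ne0$. After a dilation, it involves only nonnegative scales. Let $L'$ be an integer larger than the diameter of its support. For a closed interval $I\subset(0,1)$ and large dyadic $k$, set
$$h(x)=ck^{-s}\sum_{i\in L'\mathbb Z,\ i/k\in I}\tilde\psi(kx-i).$$
For small $c$, we have $h\in\frac12\mathcal G$ and $\|h\|_{-r}\le k^{-s-r}$.

As $k\to\infty$, $(k^sh)^{j+1}$ converges weakly in $L_2$ to a nonzero multiple of $1_I$. After multiplication by $k^{s(j+1)}$, the right side of (10) is $O(k^{s(j-\beta)})\to0$. Hence $\int_If_j(x,\cdot)\,dx=0$ for every $I$, which proves the claim. ∎

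**Lemma 3.** *Under Assumption 1, for fixed $g$ and $q\le x\le n/q$,*
$$\mathbb P\big(\|\hat m_g-P_qm_g\|>C\sqrt{x/n}\big)\le e^{-x}.$$

*Proof.* In any fixed unit direction, the summands of $\hat v_g$ have variance at most $C_1$ and modulus at most $C\sqrt q$. By Bernstein's inequality, the deviation exceeds $C(\sqrt{x/n}+x\sqrt q/n)$ with probability at most $2e^{-4x}$. Take a union bound over a $\frac12$-net of the unit sphere with at most $5^q$ points. ∎

We also use the matrix Bernstein inequality [22, Corollary 6.2.1]. Let $Z_i$ be i.i.d. $d_1\times d_2$ matrices with $\|Z_i\|_{\rm op}\le M$, and let $\sigma^2$ bound both $\|\mathbb EZZ^T\|_{\rm op}$ and $\|\mathbb EZ^TZ\|_{\rm op}$. Then
$$\mathbb E\|\mathbb E_nZ_i-\mathbb EZ\|_{\rm op}\le\sqrt{2\sigma^2\log(d_1+d_2)/n}+M\log(d_1+d_2)/n. \tag{11}$$

### 5.2. Proofs of Propositions 2 and 3 and Theorem 1

**Proof of Proposition 2.** We may assume $\gamma_0\le1$. Put $\alpha=\gamma_0/20$ and take $\nu$ large. Constants in this proof depend only on $\gamma_0,\epsilon_0,D_0$.

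For $x\in\mathbb F_2^\nu$, let $V(x)$ be the binary vector marking the violated clauses. By decreasing $\epsilon_0$, we may assume that at most $2^{\alpha\nu}$ binary vectors of this length have weight at most $\epsilon_0\nu$. Suppose that the formula is satisfiable.

*Step 1 (a tolerance level).* Put $J=\lceil1/\alpha\rceil$ and
$$\mathcal S_i=\{x:\mathrm{wt}\,V(x)\le i\epsilon_0\nu/J\},\qquad 0\le i\le J.$$
Since $\#\mathcal S_0\ge1$ and $\#\mathcal S_J\le2^\nu$, some $i<J$ satisfies $\#\mathcal S_{i+1}\le2^{\alpha\nu}\#\mathcal S_i$. Fix this $i$, and set $\ell=\lceil\log_2\#\mathcal S_{i+1}+3\alpha\nu\rceil\le2\nu$.

*Step 2 (nearby assignments).* Let each variable make eight independent uniform choices among $\lceil\alpha\nu\rceil$ parity checks. If $j$ variables reach at most $5j$ checks, at least $3j$ of their choices repeat an earlier choice. The probability that this happens for some set of $j$ variables is at most
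$$\binom\nu j2^{8j}\Big(\frac{8j}{\alpha\nu}\Big)^{3j}\le\{C(j/\nu)^2\}^j.$$
For a small constant $\theta\in(0,\frac12)$, the sum over $1\le j\le\theta\nu$ tends to zero. Outside this event, every set of $j\le\theta\nu$ variables reaches at least $2j$ checks exactly once.

Split each check into pieces containing at most $\lceil8/\alpha\rceil$ choices. This gives a matrix $M_0$ over $\mathbb F_2$, with at most $2\alpha\nu+1$ rows and bounded row and column weights, such that
$$\mathrm{wt}(M_0d)\ge\mathrm{wt}(d)\quad\text{whenever }\mathrm{wt}(d)\le\theta\nu .$$

*Step 3 (distant assignments).* Choose an odd integer $\Delta$ such that $\pi:=\{1+(1-2\theta)^\Delta\}/2\le2^{-1+\alpha/2}$. Let $M_1$ have $\ell$ independent rows, each the sum of $\Delta$ independent uniform coordinate vectors.

If $\mathrm{wt}(d)>\theta\nu$, each row annihilates $d$ with probability at most $\pi$. Thus, for a small constant $c_1>0$,
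$$\mathbb P\{\mathrm{wt}(M_1d)\le2c_1\nu\}\le\sum_{j\le2c_1\nu}\binom{2\nu}{j}\pi^{\ell-2c_1\nu}\le2^{-\ell+2\alpha\nu}.$$
Call $x^*\in\mathcal S_i$ *good* if $\mathrm{wt}(M_1(x-x^*))>2c_1\nu$ for every $x\in\mathcal S_{i+1}$ with $\mathrm{wt}(x-x^*)>\theta\nu$. Each $x^*$ fails to be good with probability at most $2^{-\alpha\nu}$. With probability tending to one, at least half of $\mathcal S_i$ is therefore good.

Replace by zero every row that uses a coordinate chosen more than $\Delta'$ times in total, and call the result $M_1'$. For each choice, the expected number of other choices equal to it is at most $2\Delta$. The expected number of replaced rows is therefore at most $4\nu\Delta^2/\Delta'$. For a large constant $\Delta'$, at most $c_1\nu$ rows are replaced with probability at least $3/4$.

*Step 4 (isolation).* With probability at least $1/2$, all the events above hold. Put $\Phi(x)=(V(x),M_0x,M_1'x)$. For every good $x^*$,
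$$\mathrm{wt}\{\Phi(x)-\Phi(x^*)\}\ge c\,\mathrm{wt}(x-x^*)\quad\text{for all }x. \tag{12}$$
Indeed, nearby $x$ are separated by $M_0$, and distant $x\in\mathcal S_{i+1}$ by $M_1'$. If $x\notin\mathcal S_{i+1}$, then $V(x)$ and $V(x^*)$ differ in more than $\epsilon_0\nu/J$ places.

In particular, good points have distinct images. Draw $y$ uniformly among the binary vectors of the length of $\Phi$ whose first block has weight at most $\epsilon_0\nu$. There are at most $2^{3\alpha\nu+1+\ell}\le4\cdot2^{7\alpha\nu}\#\mathcal S_i$ such vectors. If we also guess $\ell$ uniformly from $\{1,\dots,2\nu\}$, then with overall probability at least $2^{-8\alpha\nu}$ we have $y=\Phi(x^*)$ for a point $x^*\in\mathcal S_i$ satisfying (12).

*Step 5 (linear equations).* Each coordinate $\Phi_a$ involves boundedly many variables, and each variable enters boundedly many coordinates. For every assignment $\sigma$ to the variables of $\Phi_a$ with $\Phi_a(\sigma)=y_a$, introduce a binary variable $z_{a,\sigma}$. Impose, over the integers,
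$$\sum_\sigma z_{a,\sigma}=1,\qquad \sum_\sigma\sigma_jz_{a,\sigma}=x_j\quad\text{for each variable }j\text{ of }\Phi_a .$$
Write these equations as $Az=b$, where $z$ includes $x$. The point $x^*$ extends uniquely to a solution $z^*$.

Suppose that a binary $z$ violates equations in $v$ of the groups. By (12), $|Az-b|^2\ge v\ge c\,\mathrm{wt}(x-x^*)$. A satisfied group whose $x$-variables agree with $x^*$ also has the correct auxiliary variables. Hence
$$|z-z^*|^2\le C\{v+\mathrm{wt}(x-x^*)\}\le C|Az-b|^2 .$$
After padding with variables constrained to be zero and with zero rows, we obtain a $\Lambda$-stable system whose size $N\le C'\nu$ is a power of $4$.

Take $\gamma=\gamma_0/(2C')$ and suppose that a solver as in the proposition exists. Repeat the construction $O(2^{8\alpha\nu})$ times, run the solver for $2^{\gamma N}$ steps each time, and accept if an assignment violating at most $\epsilon_0\nu$ clauses is found. This decides the gap problem in time $O(2^{\gamma_0\nu})$, a contradiction. ∎

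**Proof of Proposition 3.** Constants here may depend on $\Lambda$, but not on $C_1$. By (6) and the column bound on $A$, the functions of $w$ in (9) that multiply $S_1$ and $S_2$ are bounded by $C\lambda$. The $\beta$-Hölder norm of $\partial_y\Psi$ in $y$ is therefore at most
$$CN\lambda\delta^{-1-\beta}\le C\sqrt N\,k^{\beta s-r}\le C.$$
Moreover, $\|\partial_y\Psi\|_\infty\le Ck^{-\beta s}$ and $\|\zeta\|_\infty\le CN\lambda$, and both bounds tend to zero. Thus (7) is a density for large $k$, and Assumption 1 holds.

For $g\in\mathcal G$, let $u_j$ and $v_j$ be the averages over $E_j$ of $S_1(g/\delta)$ and $S_2(g/\delta)$. By (8),
$$m_g/a_0=K_0(g-g_u)+\lambda\sum_i(Au-b)_i\xi_i+\lambda\sum_jv_j\xi_{\Lambda N+j}.$$
The three terms are orthogonal, so
$$\|m_g\|^2\asymp\|g-g_u\|_{-r}^2+\lambda^2|Au-b|^2+\lambda^2|v|^2. \tag{13}$$

At $g_0=g_{z^*}$ we have $u=z^*$ and $v=0$, which proves Assumption 2. Both $S_1'$ and $S_2'$ vanish at $g_0(x)/\delta$ for $x\in\bigcup_j E_j$, so $K=a_0K_0$. The function $m_g-a_0K_0g$ lies in $V_{4k}$ and has norm at most $C\lambda\sqrt N=Ck^{-s-r}$. Together with (5), this proves Assumption 4.

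It remains to prove Assumption 3. For $h\in2\mathcal G$, let $\mu_j(h)$ be the fraction of $E_j$ on which $|h|>0.05\delta$. Markov's inequality and Lemma 1 give
$$\lambda^2\sum_j\mu_j(h)^2\le\lambda^2\sum_j\mu_j(h)\le C\lambda^2N\delta^{-p}\|h\|_{-r}^2\le C\|h\|_{-r}^2. \tag{14}$$

Wherever $|g-g_0|\le0.05\delta$ on $E_j$, we have $S_1(g/\delta)=z_j^*$ and $S_2(g/\delta)=0$. Hence $|u_j-z_j^*|$ and $v_j$ are at most $\mu_j(g-g_0)$. Now use $Au-b=A(u-z^*)$ and
$$\|g-g_u\|_{-r}\le\|g-g_0\|_{-r}+C\lambda|u-z^*|.$$
Equations (13) and (14) give $\|m_g\|\le C\|g-g_0\|_{-r}$.

For the reverse inequality, write $\mu_j=\mu_j(g-g_u)$. On a fraction at least $1-\mu_j$ of $E_j$, the ratio $g/\delta$ lies in $[0.95u_j-0.05,\,u_j+0.05]$. There are three cases.

- If $u_j\le0.2$, then $S_1(g/\delta)=0$ there, so $u_j\le\mu_j$.
- If $u_j\ge0.8$, then $S_1(g/\delta)=1$ there, so $1-u_j\le\mu_j$.
- Otherwise $S_2(g/\delta)=1$ there, so $\mu_j+v_j\ge1$.

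Thus a nearest binary vector $z$ satisfies $|u_j-z_j|\le\mu_j+v_j$. By (13) and (14), $\lambda|u-z|\le C\|m_g\|$. Stability gives
$$\lambda|z-z^*|\le\Lambda\lambda\big(|Au-b|+\Lambda|u-z|\big)\le C\|m_g\|.$$
Consequently, $\|g-g_0\|_{-r}\le\|g-g_u\|_{-r}+C\lambda|u-z^*|\le C\|m_g\|$. ∎

**Proof of Theorem 1.** (i) Take $N=k/L$. For $z\in\{0,1\}^N$, use (7) with $\Psi=0$ and $\zeta=K_0g_z$. Then $m_g=a_0K_0(g-g_z)$, so for large $k$ this distribution belongs to $\mathcal F$ by (5). Its $\chi^2$ divergence, and hence its Kullback–Leibler divergence, from the distribution with $z=0$ is at most $C\|K_0g_z\|^2\le Ck^{-2s-2r}$.

The Varshamov–Gilbert bound supplies $e^{ck}$ functions $g_z$ separated by $ck^{-s}$ in $L_2$. By Fano's inequality [23, Chapter 2], identifying one of them with probability $2/3$ requires $nk^{-2s-2r}\ge ck$. Take $k\asymp\varepsilon^{-1/s}$ so that the separation exceeds $2\varepsilon$.

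(ii) Take $\Lambda,\gamma$ from Proposition 2. Given a stable system of size $N$, choose a power of $4$, $k\asymp N^{1/\vartheta}$, satisfying the conditions of Proposition 3.

From an estimate $\hat g$, define $\hat z_j$ by rounding $\langle\hat g,e_j\rangle/(\delta\|e_j\|^2)$ to $\{0,1\}$. By Bessel's inequality, the number of incorrect bits is at most $CNk^{2s}\|\hat g-g_0\|^2$. We can therefore choose a dyadic $\varepsilon\asymp k^{-s}$ such that accuracy $\varepsilon$ places $z^*$ in a Hamming ball around $\hat z$ with at most $2^{\gamma N/2}$ points. Testing $Az=b$ on this ball recovers $z^*$.

Suppose that an accurate algorithm runs in time $T=\exp(c\,\varepsilon^{-\vartheta/s})\le\exp(cCN)$. It reads at most $T$ observations, which we simulate as follows. The density (7) has fixed compact support. Truncating the series for $\kappa$ at a level polynomial in $T$ changes it by $o(1/T)$. The resulting function is Lipschitz between the dyadic endpoints of the $E_j$, with a constant polynomial in $kT$. Hence a dyadic histogram within total variation $1/(10T)$ of (7) can be tabulated and sampled in time $(kT)^{C}$. Digits beyond its mesh are independent coin tosses.

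Running the algorithm on these observations finds $z^*$ with probability at least $2/3-1/10>1/2$. The total time is at most $(kT)^C+N^C2^{\gamma N/2}$. For small $c$ and large $N$, this is less than $2^{\gamma N}$, contradicting Proposition 2.

All distributions used in (i) and (ii) have $K=a_0K_0$ and $f_{X,W}=\pi_0\kappa+1-\pi_0$. ∎

### 5.3. Proof of Theorem 2

We begin with a selection rule. Suppose that a finite set $\mathcal C\subset\mathcal G$ contains a point within $t$ of $g_0$ in $\|\cdot\|_{-r}$, and that $\|\hat m_g-P_qm_g\|\le t$ on $\mathcal C$. By Assumptions 3 and 4, a minimizer $\hat g$ of $\|\hat m_g\|$ over $\mathcal C$ satisfies
$$\|\hat g-g_0\|_{-r}\le C(t+q^{-s-r}). \tag{15}$$

**The case $r\ge\beta s+1/2$.** Let $\mathcal C$ consist of the functions in $\mathcal G\cap V_q$ whose $l$th coefficient is a multiple of $l^rq^{-s-r-1/2}$. This set contains a point within $2q^{-s-r}$ of $g_0$, and
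$$\#\mathcal C\le\prod_{l\le q}3(q/l)^{s+r+1/2}\le e^{Cq}.$$
Take $n\asymp q^{2s+2r+1}$. Lemma 3 and a union bound give (15) with $t=Cq^{-s-r}$, with probability tending to one. Lemma 1 then gives $L_2$ error $Cq^{-s}$. Choose $q\asymp\varepsilon^{-1/s}$.

**The case $r<\beta s+1/2$.** If $\beta>r/s$, replace $\beta$ by $r/s$ and enlarge $C_1$. We may thus assume that $0\le r-\beta s<1/2$, so Lemma 2 applies.

The algorithm has stages $k=1,2,4,\dots,k_*$. Let $B\ge q_0$ be a large dyadic constant. At stage $k$, write
$$q=Bk,\qquad \eta=B^{-r},\qquad \delta=k^{-s},\qquad \rho=k^{-s-r}=\delta^{p/2}.$$
Constants depending on $B$ will be marked $C_B$.

The stage starts from $\bar g\in\mathcal G\cap V_q$ satisfying $\|\bar g-g_0\|_{-r}\le\rho$. At $k=1$ we can take $\bar g=0$. We shall reduce the error to $2^{-s-r}\rho$, using two fresh samples of size $n_k=\lceil B'kk_*^{2s+2r}\rceil$. The constant $B'$ is chosen after $B$. Note that $n_k\rho^2\ge B'k$.

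*Step 1 (a linear problem).* For functions $u(t,x)$ supported in $[-D-1,D+1]\times[0,1]$, define
$$(Hu)(x)=\int u(t,x)\,dt,\qquad (\mathcal Au)(w)=\iint u(t,x)f(\bar g(x)+t,x,w)\,dt\,dx .$$
For $\|h\|_\infty\le D$, the signed indicator $\iota_h(t,x)=1\{t\le h(x)\}-1\{t\le0\}$ satisfies
$$H\iota_h=h,\qquad m_{\bar g+h}=m_{\bar g}+\mathcal A\iota_h .$$
The moment equation is thus linear in $\iota_h$.

Write $\mathcal A=KH+\mathcal E$ and $h_0=g_0-\bar g$. By Lemma 2, the kernel of $\mathcal E$ is bounded by $C|t-h_0(x)|^\beta$. By Lemma 1, $\|h_0\|_p\le C\delta$.

Put $\omega(t)=(\delta+|t|)^{p-1}$ and $\|u\|_\omega^2=\iint u^2\omega$. Let
$$Q=\lceil q\sqrt k/\eta\rceil,\qquad i_*=\lceil\log_2(\sqrt k/\eta)\rceil .$$
Let $\mathcal U$ be the space of tuples $(u^{(0)},\dots,u^{(i_*)},v)$, where $v\in V_q$ and $u^{(i)}$ is a linear combination of indicators of the grid rectangles of size $2^{-i}\delta\times Q^{-1}$ that meet $[-D,D]\times[0,1]$. All grids are anchored at the origin. A tuple represents the function
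$$u(t,x)=\sum_iu^{(i)}(t,x)+\delta^{-1}1\{0\le t\le\delta\}v(x),$$
and has squared norm
$$\|u\|_{\mathcal U}^2=\sum_i\frac{2^i}{(1+i)^2}\|u^{(i)}\|_\omega^2+k^{-2r}\|v\|^2 .$$
The dimension of $\mathcal U$ is polynomial in $k$. Since $\delta^{p-2}=k^{-2r}$, the Cauchy–Schwarz inequality gives
$$\|u\|_\omega\le C\|u\|_{\mathcal U},\qquad \|Hu\|\le Ck^r\|u\|_{\mathcal U}. \tag{16}$$

From the first sample, compute $\hat m_{\bar g}$ and
$$\hat{\mathcal A}u=\sum_{l\le q}\mathbb E_{n_k}\big[\phi_l(W_i)\,u(Y_i-\bar g(X_i),X_i)\big]\phi_l .$$
Let $\hat u$ minimize over $\mathcal U$ the quadratic function
$$\mathcal J(u)=\|u\|_{\mathcal U}^2+\|P_qHu\|_{-r}^2+\eta^{-2}\|\hat m_{\bar g}+\hat{\mathcal A}u\|^2 .$$
Write $\|u\|_*^2$ for the same expression with $\hat m_{\bar g}$ omitted. Until Step 5, we assume that
$$\|\hat m_{\bar g}-P_qm_{\bar g}\|\le\eta\rho,\qquad \|\hat{\mathcal A}-P_q\mathcal A\|_{\mathcal U\to L_2}\le\eta . \tag{17}$$

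*Step 2 (a representative of the truth).* Let $h_1=P_qg_0-\bar g$. Lemma 1 gives $\|h_1\|_p\le C\delta$. Obtain $\tilde h$ by averaging $h_1$ over each of the $Q$ intervals and rounding toward zero to a multiple of $2^{-i_*}\delta$. Jensen's inequality, Poincaré's inequality and (2) give
$$\|\tilde h\|_p\le C\delta,\qquad \|h_1-\tilde h\|\le C\delta(q/Q+2^{-i_*})\le C\eta\delta k^{-1/2}.$$

The binary expansion of $|\tilde h|/\delta$ decomposes $\iota_{\tilde h}$ as $\sum_iu^{(i)}$. For $i\ge1$ and each $x$, the function $u^{(i)}(\cdot,x)$ is a signed indicator of at most one grid interval. Hence, for every $i\ge0$,
$$2^i\|u^{(i)}\|_\omega^2\le\int(\delta+|\tilde h|)^p\le C\rho^2 .$$
Complete this tuple with $v=P_q(h_1-\tilde h)$, and call it $u_0$. Then $\|u_0\|_{\mathcal U}\le C\rho$ and $P_qHu_0=h_1$.

We next bound the three terms in
$$m_{\bar g}+\mathcal Au_0=m_{P_qg_0}+KH(u_0-\iota_{h_1})+\mathcal E(u_0-\iota_{h_1}).$$
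The first has norm at most $C_1q^{-s-r}\le C\eta\rho$. Since $H(u_0-\iota_{h_1})=(I-P_q)(\tilde h-h_1)$, (3) bounds the second by $Cq^{-r}\delta=C\eta\rho$. The third is bounded, for almost every $w$, by
$$C\int\big(|\tilde h-h_1|+|v|\big)\big(\delta+|h_0|+|h_1|+|\tilde h|\big)^\beta\le C\eta\delta^{1+\beta}k^{-1/2}\le C\eta\rho .$$
Here we used the Cauchy–Schwarz inequality, $2\beta\le p$ and $r<\beta s+1/2$.

Together with (17), these bounds give $\mathcal J(u_0)\le C_2^2\rho^2$. Because $\hat u$ minimizes a quadratic function,
$$\|u_0-\hat u\|_*^2=\mathcal J(u_0)-\mathcal J(\hat u)\le C_2^2\rho^2. \tag{18}$$

*Step 3 (few directions are undetermined).* By (16), the Hilbert–Schmidt norm of $\mathcal E:\mathcal U\to L_2$ satisfies
$$\|\mathcal E\|_{\rm HS}^2\le C\iint\frac{|t-h_0(x)|^{2\beta}}{\omega(t)}\,dt\,dx\le C\int_0^{D+1}(\delta+t)^{2\beta+1-p}dt\le Cd_k,$$
where $d_k=k^{2(r-\beta s)}$ if $r>\beta s$, and $d_k=\log(2k)$ if $r=\beta s$.

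There is therefore a subspace of codimension at most $C\eta^{-2}d_k$ on which $\|\mathcal Eu\|\le\eta\|u\|_{\mathcal U}$. On this subspace, (3), (16), (17) and Assumption 4 give
$$C_1^{-1}\|P_qHu\|_{-r}\le\|KHu\|\le\|\hat{\mathcal A}u\|+\|(\hat{\mathcal A}-P_q\mathcal A)u\|+\|\mathcal Eu\|+\|(I-P_q)KHu\|\le C\eta\|u\|_* .$$

Consider the operator
$$\Gamma=P_qH:(\mathcal U,\|\cdot\|_*)\to(V_q,\|\cdot\|_{-r}),$$
which is computable from the data and has norm at most one. By the min–max principle, at most $C\eta^{-2}d_k$ of its singular values exceed $C_3\eta$, for a constant $C_3$. Let $E\subset V_q$ be the span of the corresponding left singular vectors. The algorithm stops and outputs zero if $\dim E$ exceeds this bound.

By (18), the vector $h_1-\Gamma\hat u=\Gamma(u_0-\hat u)$ has norm at most $C_2\rho$ and distance at most $C_2C_3\eta\rho$ from $E$.

*Step 4 (search).* In orthonormal coordinates on $E$, list the points $e$ of norm at most $(C_2+1)\rho$ in the cubic lattice of mesh $\eta\rho/\sqrt{\dim E}$. If $E=\{0\}$, list only zero. A volume comparison bounds the length of the list by $(C/\eta)^{\dim E}$.

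For each $e$, form $\bar g+\Gamma\hat u+e$ and clip its coefficients to the intervals defining $\mathcal G$. Clipping does not increase the distance to $P_qg_0$. One of these candidates is therefore within $C\eta\rho$ of $g_0$ in $\|\cdot\|_{-r}$.

Select a candidate minimizing $\|\hat m_g\|$, computed from the second sample. If
$$\|\hat m_g-P_qm_g\|\le\eta\rho\quad\text{for every candidate }g, \tag{19}$$
then (15) bounds its error by $C\eta\rho$. The constant does not depend on $B$, so we can fix $B$ with $C\eta\le2^{-s-r}$. This completes the stage.

*Step 5 (probability of failure).* We condition throughout on the earlier samples. There are at most $(C/\eta)^q\le e^{C_Bk}$ candidates. For large $B'$, Lemma 3 with $x=k\sqrt{B'}$ shows that (19) and the first inequality in (17) fail with total probability at most $2e^{-(\sqrt{B'}-C_B)k}$.

For the second inequality in (17), take the orthonormal basis of $\mathcal U$ consisting of the normalized rectangle indicators and the elements with $v=k^r\phi_l$. Let $\chi(t,x)$ be the vector of the functions they represent. The weight $\omega$ varies by a bounded factor on each rectangle, so
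$$|\chi(t,x)|^2\le\frac{C(1+i_*)^3Q}{\delta\,\omega(t)}.$$
The matrix of $\hat{\mathcal A}$ is the average of $Z_i=\phi^q(W_i)\chi(Y_i-\bar g(X_i),X_i)^T$. Using $f\le C_1$, (2) and (16), we obtain
$$\|Z_i\|_{\rm op}^2\le C(1+i_*)^3qQ\rho^{-2},\qquad \|\mathbb EZZ^T\|_{\rm op}\le C_1\iint|\chi|^2\le C(1+i_*)^3Q\delta\rho^{-2},$$
$$\|\mathbb EZ^TZ\|_{\rm op}\le C_1q\sup_{\|u\|_{\mathcal U}\le1}\iint u^2\le Cq\delta\rho^{-2}.$$
Since $Q\le C_Bk^{3/2}$ and $n_k\rho^2\ge B'k$, inequality (11) gives
$$\mathbb E\|\hat{\mathcal A}-P_q\mathcal A\|_{\mathcal U\to L_2}\le C_B(B')^{-1/2}k^{(1-2s)/4}\log^3(2k).$$
Because $s>1/2$, this is summable over dyadic $k$. By Markov's inequality, a sufficiently large $B'$ makes all stages succeed with probability at least $0.9$.

*Step 6 (resources).* Lemma 1 bounds the final $L_2$ error by $Ck_*^{-s}$, so we take $k_*\asymp\varepsilon^{-1/s}$. The total sample size is $2\sum_kn_k=O(k_*^{2s+2r+1})$. Each stage takes time at most a polynomial in $k_*$ times $\exp(C_Bd_k)$. This gives the stated bounds, including polynomial time when $d_k=\log(2k)$.

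Finally, in both cases it suffices to compute to an accuracy that is a large negative power of the sample size. Rounding $Y_i-g(X_i)$ changes the mean of $\hat m_g$ negligibly because $f$ is bounded, and the proof of Lemma 3 applies to the rounded residual. With probability tending to one, no observation is assigned to the wrong rectangle. The matrices involved have polynomial size and norm, and $\|\cdot\|_*\ge\|\cdot\|_{\mathcal U}$. An approximate minimizer of $\mathcal J$ and a singular value decomposition of a nearby matrix therefore serve equally well after enlarging $C_2$ and $C_3$. ∎

### 5.4. Proof of Proposition 1

All bounds below are uniform over $\mathcal F$. By (11), the eigenvalues of $\hat\Phi$ lie in $[1/(2C_1),2C_1]$ with probability tending to one. Put $\rho=q^{-s-r}\asymp\sqrt{q/n}$.

Let $\mathcal N\subset\mathcal G\cap V_q$ consist of the functions whose $l$th coefficient is within $\frac12l^rq^{-s-r-1/2}$ of that of $g_0$, for every $l\le q$. Then $\|m_g\|\le C\rho$ on $\mathcal N$, and
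$$\Pi_n(\mathcal N)=\prod_{l\le q}\tfrac12(l/q)^{s+r+1/2}\ge e^{-C_4q}$$
for some $C_4\ge1$.

For fixed $t\ge1$, let $\mathcal B_t=\{g:\|\hat m_g-P_qm_g\|>C\sqrt{tq/n}\}$. Lemma 3, Fubini's theorem and Markov's inequality give $\Pi_n(\mathcal B_t)\le e^{-tq/2}$ with probability tending to one. Integrating over $\mathcal N\setminus\mathcal B_{4C_4}$ shows that the normalizing constant of the quasi-posterior is at least $e^{-C_5q}$, for some $C_5\ge1$.

If $M$ is large, $g\notin\mathcal B_{4C_5}$ and $\|g-g_0\|_{-r}>M\rho$, then Assumptions 3 and 4 give $\|\hat m_g\|\ge cM\rho$. Hence, with probability tending to one,
$$\Pi_n(\|g-g_0\|_{-r}>M\rho\mid\mathcal D_n)\le e^{C_5q}\big(e^{-2C_5q}+e^{-cM^2q}\big)\to0 .$$
Lemma 1 converts this into the stated $L_2$ bound. ∎

## 6. Discussion

### 6.1. Scope of the lower bound

Some complexity hypothesis is unavoidable in Theorem 1(ii). If P = NP, the lattice minimization at the start of Section 5.3 can be done in polynomial time.

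The bound is a minimax statement, and the hard distributions change with $\varepsilon$. It does not say that Markov chains are slow at every fixed distribution. It does show, under Gap-ETH, that global identification, a known derivative and a consistent starting value do not together ensure fast computation. Indeed, the hard distributions have $\|g_0\|_\infty\le\delta\to0$, so zero is already a consistent starting value.

### 6.2. Directions for future research

Theorem 2 uses both inequalities in Assumption 3. Lemma 2 shows that this is a real restriction: when $r>s$ and $\beta>1$, it forces $\partial_yf$ to vanish along the curve $y=g_0(x)$. Our lower bounds carry over to every larger class, including classes with only the lower curvature inequality. We have not determined the exact cost for those classes.

Corollary 1 gives only a lower bound for sampling. We do not know whether the quasi-posterior of Proposition 1 can be sampled as quickly as Theorem 2 estimates $g_0$. Adaptation to unknown $(s,r,\beta)$ at the same computational cost is also open, as is the comparison with the Tikhonov-regularized procedures of [11, 14].

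## References

[1] Ai, C. and Chen, X. (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. *Econometrica* 71.

[2] Applebaum, B. (2017). Exponentially-hard gap-CSP and local PRG via local hardcore functions. *FOCS*.

[3] Arora, S., Barak, B. and Steurer, D. (2010). Subexponential algorithms for Unique Games and related problems. *FOCS*.

[4] Bandeira, A., Maillard, A., Nickl, R. and Wang, S. (2023). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Phil. Trans. R. Soc. A* 381.

[5] Belloni, A. and Chernozhukov, V. (2009). On the computational complexity of MCMC-based estimators in large samples. *Ann. Statist.* 37.

[6] Calabro, C., Impagliazzo, R., Kabanets, V. and Paturi, R. (2008). The complexity of Unique k-SAT: An isolation lemma for k-CNFs. *J. Comput. System Sci.* 74.

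[7] Chen, X. and Pouzo, D. (2009). Efficient estimation of semiparametric conditional moment models with possibly nonsmooth residuals. *J. Econometrics* 152.

[8] Chen, X. and Pouzo, D. (2012). Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. *Econometrica* 80.

[9] Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1.

[10] Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.

[11] Gagliardini, P. and Scaillet, O. (2012). Nonparametric instrumental variable estimation of structural quantile effects. *Econometrica* 80.

[12] Friggstad, Z., Khodamoradi, K. and Salavatipour, M. (2019). Exact algorithms and lower bounds for stable instances of Euclidean k-means. *SODA*; arXiv:1807.05443.

[13] Kankanala, S. (2025). Generalized Bayes in conditional moment restriction models. arXiv:2510.01036.

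[14] Horowitz, J. and Lee, S. (2007). Nonparametric instrumental variables estimation of a quantile regression model. *Econometrica* 75.

[15] Kato, K. (2013). Quasi-Bayesian analysis of nonparametric instrumental variables models. *Ann. Statist.* 41, 2359–2390.

[16] Manurangsi, P. and Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.

[17] Meyer, Y. (1992). *Wavelets and Operators*. Cambridge Univ. Press.

[18] Nickl, R. and Wang, S. (2024). On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *J. Eur. Math. Soc.* 26.

[19] Papadimitriou, C. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43.

[20] Paradise, O. (2020). Smooth and strong PCPs. *ITCS*.

[21] Sipser, M. and Spielman, D. (1996). Expander codes. *IEEE Trans. Inform. Theory* 42.

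[22] Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

[23] Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

[24] Valiant, L. and Vazirani, V. (1986). NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47.

[25] Wang, S. (2026). Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability. arXiv:2601.09007.

[26] Zhang, Y., Wainwright, M. and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

[27] Zhu, Y. (2018). Learning non-smooth models: instrumental variable quantile regressions and related problems. arXiv:1805.06855.
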